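\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{exa}{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\bR}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for the proximal extrapolated gradient method
with prediction and correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak convergence theorem of Chang, Liu, Bai and Yang for
their proximal extrapolated gradient method, on their whole range of parameters. We do not
construct a decreasing energy. We sum the basic one-step inequality and estimate the sum
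by the triangle inequality in $\ell^2$. One argument then covers all extrapolation
parameters, the step size bound is the condition that a $2\times2$ determinant be
positive, and no continuity of the nonsmooth term is needed. We also prove that the
corrected step sizes stay away from zero when the correction thresholds do; for arbitrary
thresholds the theorem is false. As by-products, the correction step can be omitted, and,
if it is kept, any extrapolation parameter above $1/2$ can be used.
\end{abstract}

\section{Introduction}

Throughout, $\cH$ is a real Hilbert space, $g:\cH\to\,]-\infty,+\infty]$ is proper, convex
and lower semicontinuous, and $F:\cH\to\cH$. We study the variational inequality
\begin{equation}\label{vi}
\text{find } x^*\in\cH \quad\text{s.t.}\quad
\langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0,\quad\forall y\in\cH .
\end{equation}
Its solution set is $\cS=\{x: 0\in F(x)+\partial g(x)\}$. We suppose that
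$\cS\neq\emptyset$ and that

\smallskip
\textbf{(A1)} $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\cH$;

\textbf{(A2)} $\|F(x)-F(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y\in\cH$.
\smallskip

Problem \eqref{vi} can be solved with one value of $F$ per iteration by the scheme
\begin{equation}\label{scheme}
y_n=x_n+\delta(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{\lambda_ng}(x_n-\lambda_nF(y_n)).
\end{equation}
Malitsky \cite{M15} introduced it for projections, with $\delta=1$ and a constant step
below $(\sqrt2-1)/L$. In \cite{M18} he treated general $g$ in finite dimension, using a
linesearch and the further assumption

\smallskip
\textbf{(A3)} the restriction of $g$ to $\dom g$ is continuous.
\smallskip

\noindent
Yang and Liu \cite{YL} gave an explicit step size rule for projections and $\delta>1$.
Chang, Liu, Bai and Yang \cite{CLBY} then reached every $\delta>(\sqrt5-1)/2$, with steps
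that satisfy $\lambda_n\|F(y_n)-F(y_{n-1})\|\le\alpha\|y_n-y_{n-1}\|$ for some
\begin{equation}\label{kappa}
0<\alpha<\kappa(\delta):=\frac1{\delta(1+\sqrt{1+a})},\qquad
a:=\frac{\delta^2}{\delta^2+\delta-1}.
\end{equation}
When $\delta<1$, a correction step enforces $\|x_{n+1}-x_n\|\le\zeta_n$ for a bounded
sequence of thresholds $\zeta_n$. Their main result \cite[Theorems 1 and 2]{CLBY} is that,
under (A1)--(A3), $\{x_n\}$ converges weakly to a point of $\cS$.

The proof in \cite{CLBY} applies Young's inequality twice and optimizes the two resulting
parameters. It then builds one energy sequence for $\delta\ge1$ and another for
$\delta<1$, and analyzes them separately. The later works known to us also tune an energy,
and they do not cover this theorem. Cevher and V\~u \cite{CV} treat monotone inclusions
with $\delta=1$ and a constant step. Chang, Li and Yang \cite{CLY} add an averaging step,
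and Shehu \cite{S} adds a filter. Ou, Themelis and Latafat \cite{OTL} extrapolate the
values of $F$, with any coefficient above $1/2$.

Our purpose is to replace the energy analysis by one summation. It suffices to show that
$\sum\|x_{n+1}-x_n\|^2<+\infty$, because all errors in the one-step inequality are then
summable. If this series diverged, the initial terms and the variation of the step size
would be negligible against its partial sums. The triangle inequality in $\ell^2$ reduces
what remains to a quadratic form in two real variables. This form is positive definite
exactly when $\alpha<\kappa(\delta)$, which gives a contradiction. No parameter has to be
chosen, and (A3) is not used, as was hoped in \cite[Remark 3]{CLBY}.

One hypothesis must be made explicit. The proof in \cite{CLBY} relies on
$\inf\lambda_n>0$, which is asserted in Remark 1 there. For $\delta<1$ and arbitrary
positive thresholds, both this assertion and the theorem can fail (Example \ref{exa}). We
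prove the theorem whenever $\inf\lambda_n>0$. We also prove that $\inf\lambda_n>0$ if
$\delta\ge1$ or $\inf\zeta_n>0$, which includes the thresholds proposed and used in
\cite{CLBY}.

Several ingredients are borrowed. The one-step inequality and the splitting of
$y_n-y_{n-1}$ are due to Malitsky \cite{M15,M18} and are also the starting point of
\cite{CLBY}; we derive them in full. The passage to the weak limit is standard, and we
make it as in \cite{CV}. Estimating truncated $\ell^2$ norms is the classical input--output
approach to stability \cite{Z}; see \cite{HL} for its use in optimization.

Section \ref{sec:pre} recalls three standard facts. Section \ref{sec:main} states the
algorithm and proves the theorem. Section \ref{sec:further} contains the counterexample
and two extensions, none of which the proof needs, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

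The operator $\prox_{\lambda g}=(I+\lambda\partial g)^{-1}$ is nonexpansive for every
$\lambda>0$. For $z,x\in\dom g$ put
\[
\Phi(z,x):=\langle F(z),x-z\rangle+g(x)-g(z).
\]
This function is convex in $x$, and it is nonnegative when $z\in\cS$.

\begin{fact}[{\cite[Chapters 20 and 25]{BC}}]\label{f:closed}
Under (A1) and (A2), $F+\partial g$ is maximally monotone. In particular, if
$v_k\in F(p_k)+\partial g(p_k)$, $v_k\to0$ and $p_k\rightharpoonup p$, then $p\in\cS$.
\end{fact}

\begin{fact}[Opial \cite{O}]\label{f:opial}
If $\{\|x_n-z\|\}$ converges for each $z$ in a nonempty set $\cS$, and all weak sequential
cluster points of $\{x_n\}$ lie in $\cS$, then $\{x_n\}$ has a weak limit in $\cS$.
\end{fact}

\begin{fact}\label{f:seq}
If $a_n,b_n\ge0$, $a_{n+1}+b_n\le a_n+r_n$ and $\sum|r_n|<+\infty$, then $\{a_n\}$
converges and $b_n\to0$.
\end{fact}

\noindent
Indeed, the nonnegative sequence $a_n+\sum_{k\ge n}|r_k|$ drops by at least $b_n$ at step
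$n$.

\section{The Method and Its Convergence}\label{sec:main}

The following is Algorithm 1 of \cite{CLBY}.

\medskip\hrule
\begin{algo}[PEG for solving \eqref{vi}]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Fix $\delta>\frac{\sqrt5-1}2$, $\alpha\in\,]0,\kappa(\delta)[$,
$\gamma\in\,]0,1[$, $\lambda_0>0$, $x_0=y_0\in\cH$ and a bounded positive sequence
$\{\zeta_n\}$. Let $x_1=\prox_{\lambda_0g}(x_0-\lambda_0F(y_0))$ and $n=1$.
\item[Step 1.] \textbf{Prediction.}\\
1.a. Let $y_n=x_n+\delta(x_n-x_{n-1})$ and
$\displaystyle\lambda_n=\min\Big\{\lambda_{n-1},
\frac{\alpha\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\Big\}$.\\
1.b. Let $x_{n+1}=\prox_{\lambda_ng}(x_n-\lambda_nF(y_n))$.
\item[Step 2.] \textbf{Correction (only if $\delta<1$).}
If $\|x_{n+1}-x_n\|>\zeta_n$, replace $\lambda_n$ by $\gamma\lambda_n$ and go back to 1.b.
\item[Step 3.] Increase $n$ by one and go to Step 1.
\end{description}
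\end{algo}
\hrule\medskip

The quotient in 1.a is read as $+\infty$ if its denominator vanishes. We omit the stopping
test $x_{n+1}=x_n=y_n$, since once it is met the iterates stay at a solution. The
thresholds may depend on earlier iterates, as in the rule of \cite{CLBY},
\begin{equation}\label{zeta}
\zeta_n=\max\big\{\zeta_{\min},\ \min\{\mu\|x_n-x_{n-1}\|,\ \nu\|x_1-x_0\|\}\big\},
\qquad\zeta_{\min}>0,\quad 1<\mu\le\nu .
\end{equation}

For $n\ge1$ we write
\[
d_n:=x_n-x_{n-1},\qquad e_n:=x_{n+1}-y_n,\qquad
u_n:=-\frac{d_n}{\lambda_{n-1}}-F(y_{n-1}).
\]
The proximal step says that $u_n\in\partial g(x_n)$, and the extrapolation gives
\begin{equation}\label{split}
d_{n+1}=e_n+\delta d_n,\qquad y_n-y_{n-1}=e_{n-1}+\delta d_n\qquad(n\ge2).
\end{equation}

\begin{rem}\label{r:cor}
Since $x_n=\prox_{\lambda g}(x_n+\lambda u_n)$, every trial step
$\lambda\in\,]0,\lambda_{n-1}]$ satisfies
\begin{equation}\label{trial}
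\|\prox_{\lambda g}(x_n-\lambda F(y_n))-x_n\|\le\lambda\|u_n+F(y_n)\|
\le\|d_n\|+\lambda_{n-1}L\|y_n-y_{n-1}\|.
\end{equation}
By the first inequality, the loop in Step 2 is finite. The accepted steps are positive and
nonincreasing, so $\lambda_\infty:=\lim\lambda_n\ge0$ exists.
\end{rem}

The bound on $\alpha$ enters the proof only through the next lemma.

\begin{lem}\label{l:q}
Let $\delta>\frac{\sqrt5-1}2$ and $\alpha>0$. The quadratic form
\[
q(s,t):=s^2+(\delta^2+\delta-1)t^2-2\alpha\delta\,s(s+\delta t)
\]
is positive definite on $\bR^2$ if and only if $\alpha<\kappa(\delta)$.
\end{lem}

\begin{proof}
The coefficient of $t^2$ is positive. With $\tau=\alpha\delta$, the determinant is
$(\delta^2+\delta-1)(1-2\tau-a\tau^2)$, and the positive root of the last factor is
$1/(1+\sqrt{1+a})$.
\end{proof}

\begin{rem}
In \cite{CLBY}, $\kappa(\delta)$ is first defined as
\[
\max_{\varepsilon_1,\varepsilon_2>0}\min\Big\{
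\frac{\varepsilon_1}{\delta(\varepsilon_1^2+\varepsilon_2+1)},\
\frac{(\delta^2+\delta-1)\varepsilon_1\varepsilon_2}{\delta^3(1+\varepsilon_2)}\Big\}
\]
and then evaluated as \eqref{kappa}. We do not depend on that evaluation. Any $\alpha>0$
below this maximum makes $q$ positive definite, and hence satisfies \eqref{kappa}, because
$2s(s+\delta t)\le\frac{\varepsilon_1^2+\varepsilon_2+1}{\varepsilon_1}s^2
+\frac{1+\varepsilon_2}{\varepsilon_1\varepsilon_2}\delta^2t^2$.
\end{rem}

\subsection{Convergence Analysis}

We begin with the one-step inequality. Its error term is
\[
r_n:=2\theta_n\langle d_n,e_n\rangle+2\alpha_n\|y_n-y_{n-1}\|\,\|e_n\|,\qquad
\theta_n:=\frac{\lambda_n}{\lambda_{n-1}}\le1,\quad\alpha_n:=\min\{\alpha,\lambda_nL\}.
\]

\begin{lem}\label{l:step}
For $z\in\dom g$ and $n\ge2$,
\begin{equation}\label{step}
\|x_{n+1}-z\|^2+\|d_{n+1}\|^2
+2\lambda_n\big[(1+\delta)\Phi(z,x_n)-\delta\Phi(z,x_{n-1})\big]\le\|x_n-z\|^2+r_n .
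\end{equation}
If $z\in\cS$, then $V_n:=\|x_n-z\|^2+2\delta\lambda_{n-1}\Phi(z,x_{n-1})\ge0$ satisfies
\begin{equation}\label{V}
V_{n+1}+2\lambda_n\Phi(z,x_n)+\|d_{n+1}\|^2\le V_n+r_n .
\end{equation}
\end{lem}

\begin{proof}
Note that $-e_n=(x_n-x_{n+1})+\delta(x_n-x_{n-1})$. The subgradient inequality and (A1)
give
\begin{align*}
\langle u_{n+1},x_{n+1}-z\rangle&\ge g(x_{n+1})-g(z),\\
-\langle u_n,e_n\rangle&\ge(1+\delta)g(x_n)-g(x_{n+1})-\delta g(x_{n-1}),\\
\langle F(y_n),y_n-z\rangle&\ge\langle F(z),y_n-z\rangle .
\end{align*}
Add these, writing $y_n=x_{n+1}-e_n$ on the left and $y_n=(1+\delta)x_n-\delta x_{n-1}$ on
the right:
\[
-\frac{\langle d_{n+1},x_{n+1}-z\rangle}{\lambda_n}
+\Big\langle\frac{d_n}{\lambda_{n-1}}+F(y_{n-1})-F(y_n),\,e_n\Big\rangle
\ge(1+\delta)\Phi(z,x_n)-\delta\Phi(z,x_{n-1}).
\]
To get \eqref{step}, multiply by $2\lambda_n$ and use
$\lambda_n\|F(y_n)-F(y_{n-1})\|\le\alpha_n\|y_n-y_{n-1}\|$ and
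$2\langle d_{n+1},x_{n+1}-z\rangle=\|x_{n+1}-z\|^2+\|d_{n+1}\|^2-\|x_n-z\|^2$.
For $z\in\cS$, \eqref{V} follows because $\Phi(z,\cdot)\ge0$ and
$\lambda_n\le\lambda_{n-1}$.
\end{proof}

The next lemma is the core of the proof.

\begin{lem}\label{l:sum}
The iterates of Algorithm \ref{alg} satisfy $\sum_n\|d_n\|^2<+\infty$.
\end{lem}

\begin{proof}
Let all sums run over $2\le n\le N$, and define $T,D,E,Y\ge0$ by
\[
T=\sum\|d_{n+1}\|^2,\quad D^2=\sum\|d_n\|^2,\quad E^2=\sum\|e_n\|^2,\quad
Y^2=\sum\|y_n-y_{n-1}\|^2 .
\]
Suppose that $T\to+\infty$ as $N\to\infty$. We have $T-D^2=\|d_{N+1}\|^2-\|d_2\|^2$. By
\eqref{split} and the triangle inequality in $\ell^2$, the numbers $D,E,Y$ are
$O(\sqrt T)$, and
\begin{equation}\label{norms}
T=E^2+\delta^2D^2+2\delta\sum\langle d_n,e_n\rangle\le(E+\delta D)^2,\qquad
Y\le E+\delta D+\|e_1\| .
\end{equation}
Fix $z\in\cS$ and sum \eqref{V}:
\begin{equation}\label{sum}
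V_{N+1}+T\le V_2+2\sum\theta_n\langle d_n,e_n\rangle
+2\sum\alpha_n\|y_n-y_{n-1}\|\,\|e_n\| .
\end{equation}
Changing $\theta_n$ or $\alpha_n$ by a sequence that tends to zero changes the right side
by $o(T)$. Indeed, for each $\varepsilon>0$ the change is at most
$O(1)+\varepsilon(D+Y)E$, by the Cauchy--Schwarz inequality.

If $\lambda_\infty=0$, then $\alpha_n\to0$. As
$4\delta\langle d_n,e_n\rangle\le\|e_n+\delta d_n\|^2=\|d_{n+1}\|^2$, inequality
\eqref{sum} gives $T\le T/(2\delta)+o(T)$. This is impossible, since $\delta>1/2$.

Hence $\lambda_\infty>0$ and $\theta_n\to1$. Now \eqref{sum} and the bound on $Y$ give
\[
T\le2\sum\langle d_n,e_n\rangle+2\alpha E(E+\delta D)+o(T).
\]
Multiply by $\delta$ and eliminate the inner products by \eqref{norms}. The result is
\begin{equation}\label{key}
q(E,D)\le(1-\delta)(T-D^2)+o(T)=(1-\delta)\|d_{N+1}\|^2+o(T).
\end{equation}
The term $(1-\delta)\|d_{N+1}\|^2$ is bounded above, by its sign if $\delta\ge1$ and by
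Step 2 if $\delta<1$. But Lemma \ref{l:q} and \eqref{norms} give
$q(E,D)\ge c(E+\delta D)^2\ge cT$ for a constant $c>0$. This contradicts \eqref{key}.
\end{proof}

\begin{thm}\label{thm}
Assume (A1), (A2) and $\cS\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm
\ref{alg}, with any $\delta>\frac{\sqrt5-1}2$ and $\alpha\in\,]0,\kappa(\delta)[$.
\begin{enumerate}
\item[(i)] If $\delta\ge1$, or if $\inf\zeta_n>0$ (as in \eqref{zeta}), then
$\lambda_\infty>0$.
\item[(ii)] Whenever $\lambda_\infty>0$, the sequence $\{x_n\}$ converges weakly to a
point of $\cS$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{l:sum} and \eqref{split}, the sequences $d_n$, $e_n$ and $y_n-y_{n-1}$ are
square summable.

(i) The right side of \eqref{trial} tends to zero. So under either hypothesis no
correction is made for large $n$, and then $\lambda_n\ge\min\{\lambda_{n-1},\alpha/L\}$ by
(A2). Thus $\lambda_\infty>0$.

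(ii) Let $z\in\cS$. Since $\sum|r_n|<+\infty$, Fact \ref{f:seq} and \eqref{V} show that
$V_n$ converges and $\lambda_n\Phi(z,x_n)\to0$. Therefore $\|x_n-z\|$ converges. Moreover,
\[
\|F(x_{n+1})+u_{n+1}\|\le L\|e_n\|+\|d_{n+1}\|/\lambda_\infty\to0 ,
\]
so every weak sequential cluster point of $\{x_n\}$ lies in $\cS$ by Fact \ref{f:closed}.
Fact \ref{f:opial} completes the proof.
\end{proof}

\subsection{Ergodic Rate and Nonmonotonic Step Sizes}

The summability of $r_n$ also gives an ergodic rate of the order found in
\cite[Theorem 3]{CLBY}, with a different constant. Let $\lambda_\infty>0$. Put
$w_n=(1+\delta)\lambda_n-\delta\lambda_{n+1}$ for $2\le n<N$ and
$w_N=(1+\delta)\lambda_N$. Each weight is at least $\lambda_\infty$, so their sum
$\Lambda_N$ is at least $(N-1)\lambda_\infty$. Let
$\hat x_N=\Lambda_N^{-1}\sum_{n=2}^Nw_nx_n$. Summing \eqref{step} and using the convexity
of $\Phi(z,\cdot)$, we get
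\[
\Phi(z,\hat x_N)\le
\frac{\|x_2-z\|^2+2\delta\lambda_2\Phi(z,x_1)+\sum_{n\ge2}|r_n|}{2\Lambda_N},
\qquad\forall z\in\dom g .
\]

Algorithm 2 of \cite{CLBY} lets the step size grow during finitely many iterations, after
which it uses rule 1.a, and it applies Step 2 for every $\delta$. Our proof applies once
the sums start after those iterations. This gives the weak convergence stated in
\cite[Theorem 4]{CLBY}, provided that $\inf\zeta_n>0$ or $\inf\lambda_n>0$.

\section{Further Discussion}\label{sec:further}

We first show that the thresholds cannot be arbitrary when $\delta<1$.

\begin{exa}\label{exa}
Let $\cH=\bR$, $F(x)=x$ and $g=0$, so that $\cS=\{0\}$. Take $\delta<1$, $x_0=4$,
$\lambda_0=1/2$ and $\zeta_n=2^{-n}$. Then $x_1=2$, and Step 2 forces
$|x_n-2|\le\sum_{k\ge1}2^{-k}=1$ for all $n\ge1$. So $\{x_n\}$ does not converge to the
solution.
\end{exa}

The last section of \cite{CLBY} asks whether smaller values of $\delta$ are admissible,
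and whether the correction is needed. Both questions can be answered by looking more
closely at \eqref{key}. In each case only Lemma \ref{l:sum} has to be proved again, so we
keep its notation and suppose that $T\to+\infty$.

\begin{prop}\label{p:half}
Theorem \ref{thm} also holds for $\frac12<\delta\le\frac{\sqrt5-1}2$ and
$0<\alpha<\frac{2\delta-1}{2(1-\delta)}$.
\end{prop}

\begin{proof}
The derivation of \eqref{key} is valid for all $\delta>1/2$ and $\alpha>0$. By Step 2,
$T=D^2+O(1)$. Let $s$ be a cluster point of the bounded ratio $E/D$. Then $s\ge1-\delta$
by \eqref{norms}, and $q(s,1)\le0$ by \eqref{key}. However, $q(s,1)/s^2$ increases in
$s>0$ because $\delta^2+\delta-1\le0$, and
$q(1-\delta,1)=\delta[2\delta-1-2\alpha(1-\delta)]>0$. This is a contradiction.
\end{proof}

The threshold $1/2$ was found in \cite{OTL} for a method that agrees with \eqref{scheme}
when $F$ is affine and the step is constant. Example 2.1 there shows that it cannot be
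lowered for constant steps.

Without Step 2, the last increment in \eqref{key} must be absorbed by the term $V_{N+1}$
of \eqref{sum}. A related difficulty for the golden ratio algorithm is handled in
\cite{ABM} by an induction on the size of the iterates.

\begin{prop}\label{p:nocor}
Let $\frac{\sqrt5-1}2<\delta<1$ and $0<\alpha<\kappa(\delta)$. If Step 2 is deleted from
Algorithm \ref{alg}, then $\{x_n\}$ still converges weakly to a point of $\cS$.
\end{prop}

\begin{proof}
Here $\lambda_\infty\ge\min\{\lambda_0,\alpha/L\}$, so $\theta_n\to1$. If $\{x_n\}$ is
bounded, then so is $\{d_n\}$, and \eqref{key} is contradictory as before. Otherwise
$\|x_{N+1}-z\|\ge\|x_{N-1}-z\|$ for infinitely many $N$, and for these $N$
\[
V_{N+1}\ge\|x_{N+1}-z\|^2\ge\tfrac14\|d_{N+1}+d_N\|^2 .
\]
Let $D',E'$ be the values of $D,E$ at $N-1$. Since
$q(1,1)=\delta(1+\delta)(1-2\alpha)>0$, we have $\alpha<1/2$. From
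$2\|y_n-y_{n-1}\|\|e_n\|\le\|e_{n-1}\|^2+\|e_n\|^2+2\delta\|d_n\|\|e_n\|$ we then get
\[
2\alpha\sum\|y_n-y_{n-1}\|\,\|e_n\|
\le2\alpha E'(E'+\delta D')+\|e_N\|^2+\tfrac{\delta^2}2\|d_N\|^2+O(1).
\]
Insert both estimates in \eqref{sum}, replace $\theta_n$ by $1$, and eliminate the inner
products with $n<N$ by \eqref{norms} at $N-1$. This gives $q(E',D')/\delta+W\le o(T)$,
where
\begin{align*}
W&=\tfrac14\|d_{N+1}+d_N\|^2+\|d_{N+1}\|^2-2\langle d_N,e_N\rangle-\|e_N\|^2
+\big(1-\tfrac1\delta-\tfrac{\delta^2}2\big)\|d_N\|^2\\
&=\tfrac14\|d_{N+1}+(4\delta-3)d_N\|^2
+\big(8\delta-1-\tfrac{11}2\delta^2-\tfrac1\delta\big)\|d_N\|^2 ,
\end{align*}
by $e_N=d_{N+1}-\delta d_N$. The last coefficient is concave in $\delta$, and it equals
$\frac{23}{150}$ at $\delta=\frac35$ and $\frac12$ at $\delta=1$. So it is positive on our
range. Hence, for a constant $c>0$,
\[
q(E',D')/\delta+W\ge c\big(D'^2+\|d_N\|^2+\|d_{N+1}\|^2\big)\ge cT,
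\]
which is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

The convergence theorem of \cite{CLBY} follows from Malitsky's one-step inequality, one
summation and Opial's lemma. The argument works in any real Hilbert space, treats
$\delta<1$ and $\delta\ge1$ together, and does not use (A3). It also shows that the
correction acts only finitely often when $\inf\zeta_n>0$, and that it can be left out on
the range \eqref{kappa}. We do not claim that $\kappa(\delta)$, or the bound in
Proposition \ref{p:half}, is the largest possible.

\end{document}
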